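# Active-Set Trust-Region Algorithm for Box-Constrained Semismooth Equations under a Łojasiewicz Inequality on a Face

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a feasible active-set trust-region method for box-constrained, locally Lipschitzian equations whose squared residual is continuously differentiable. Its subproblems are reduced trust-region problems without bound constraints, which accumulate several linearizations. Let a solution be an accumulation point of the iterates. Suppose that (a) the mapping is semismooth of order $\gamma>0$ at this one point, along the smallest face of the box containing it; (b) the squared residual satisfies a Łojasiewicz inequality with exponent $1-a/2$, on that face or on the box; (c) $a(1+\gamma)>1$. Then, with parameters chosen according to $a$ and $\gamma$, the whole sequence converges, and the residuals converge with any prescribed Q-order $p\in(1,a(1+\gamma))$. Each late iteration needs a number of evaluations proportional to the dimension. The solution may be singular and nonisolated, and a Lipschitzian error bound may fail. When $a(1+\gamma)=1$, no deterministic method based on values and derivatives is superlinear for all such problems. At a semismooth BD-regular solution, the method converges superlinearly with one subproblem per iteration, and quadratically under strong semismoothness.

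**Key Words.** Nonsmooth equations, active-set strategy, trust-region methods, Łojasiewicz inequality, nonisolated solutions, superlinear convergence.

## 1. Introduction

Reformulations of complementarity problems, variational inequalities, and KKT conditions lead to systems

$$H(x)=0,\qquad x\in X:=\{x\in\mathbb R^n\mid l\le x\le u\}.\tag{1}$$

Here $-\infty\le l_i<u_i\le\infty$, and $H:U\to\mathbb R^m$ is locally Lipschitzian on an open set $U\supset X$. Put

$$r(x)=\|H(x)\|,\qquad \theta(x)=\tfrac12 r(x)^2 .$$

As in Refs. 1 and 2, $\theta$ is continuously differentiable on $U$ throughout the paper. With (1) we associate the problem

$$\min\ \theta(x),\quad\text{s.t. }x\in X.\tag{2}$$

Qi, Tong, and Li (Ref. 1) gave a feasible method for (1), with $m=n$, whose subproblems have reduced dimension and no bound constraints. They proved that, if an accumulation point is a semismooth BD-regular solution, then the whole sequence converges to it superlinearly, and quadratically under strong semismoothness. BD-regularity forces the solution to be isolated.

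Later work replaced nonsingularity by an error bound. For smooth $H$, constrained Levenberg–Marquardt methods converge quadratically under a Lipschitzian error bound on $X$ (Refs. 3, 4). Their subproblems retain the constraints; for the projected variant, this error bound alone gives only a linear rate (Ref. 5). The LP-Newton method (Ref. 6) admits nonsmooth $H$, under approximation conditions that are uniform near the solution. Hölderian error bounds are treated in Ref. 7 for piecewise smooth equations, and in Ref. 8 for generalized equations with a Hölder continuous Jacobian. The conditions of Ref. 8 include the smooth analogue of $a(1+\gamma)>1$. Ref. 9 handles higher-order growth at an isolated minimizer by means of higher derivatives. Ref. 10 uses semismoothness at the limit, together with conditions of Dennis–Moré type.

The closest earlier work is by Charisopoulos and Davis (Ref. 11). They accumulate up to $n$ linearizations per iteration and prove superlinear convergence under a Lipschitzian error bound. For nonisolated solutions, they require semismoothness uniformly along the solution set. The constant in their estimate is exponential in $n$, and they ask whether it can be improved.

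In this paper, we obtain superlinear convergence under weaker conditions. A face of $X$ is obtained by fixing some components at their bounds; $X$ itself is a face. For a face $G$ and $x\in G$, let

$$\chi_G(x)=\|P_G[x-\nabla\theta(x)]-x\| .$$

Let $x^*$ solve (1), and let $F$ be the smallest face containing $x^*$. Our assumptions are the following.

**(A1)** There are $C,\gamma>0$ such that, for all $x\in F$ near $x^*$ and all $V\in\partial H(x)$,
$$\|H(x)-V(x-x^*)\|\le C\|x-x^*\|^{1+\gamma}.$$

**(A2)** For $G=F$ or for $G=X$, there are $c>0$ and $a\in(0,1]$ such that, for all $x\in G$ near $x^*$,
$$\chi_G(x)\ge c\,r(x)^{2-a}.$$

For $G=F$, (A2) is the Łojasiewicz gradient inequality with exponent $1-a/2$ in the free variables. The main result, Theorem 5.1, gives superlinear convergence of the residuals when $a(1+\gamma)>1$ and the parameters are suitably chosen. For strongly semismooth $H$, this means a Łojasiewicz exponent below $3/4$. The result goes beyond those above in three respects.

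(a) It covers Hölderian degeneracy for semismooth equations, with semismoothness required at the limit only. The threshold $a(1+\gamma)>1$ is sharp for deterministic methods (Theorem 6.1).

(b) With $G=F$, neither assumption involves points outside $F$. Off that face, the residual may be flat to infinite order.

(c) The constants in the basic estimate grow polynomially with the dimension. Under an error bound and uniform semismoothness, as in Ref. 11, the exponential factor is replaced by about $\sqrt n$. The price is a logarithmic factor in the number of evaluations (Proposition 2.1).

Theorem 5.2 recovers the conclusion of Ref. 1 under its hypotheses. At singular solutions, our iterations cost several evaluations, the order $a(1+\gamma)$ itself is not claimed, and semismoothness of positive order is needed. We do not bound the work done before the fast phase begins.

Several ideas are borrowed. The accumulation of linear equations comes from Ref. 11. The determinant argument in Lemma 2.2 is the elliptical potential argument of linear bandit theory (Refs. 12, 13). The bound on the length of a gradient path follows Ref. 14. The comparison between the residual and the distance to the limit is familiar from Levenberg–Marquardt theory (Ref. 15). Active-set estimates based on the residual go back to Ref. 16. For complementarity problems, a rank condition on an overdetermined reduced system appears in Ref. 17.

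Section 2 constructs the trial points, and Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence. Section 6 contains examples and the lower bound.

We use Euclidean norms, and $P_G$ is the projection onto $G$. A point $x\in X$ is stationary for (2) if $\chi_X(x)=0$. The solution set of (1) is $S$. The Clarke generalized Jacobian $\partial H$ is compact-valued and upper semicontinuous, and $\nabla\theta(x)=V^TH(x)$ for every $V\in\partial H(x)$ (Ref. 18, Section 2.6). The matrix $V_I$ consists of the columns of $V$ indexed by $I$. If $H$ is semismooth at $x^*$, then

$$H(x)-H(x^*)-V(x-x^*)=o(\|x-x^*\|),\qquad V\in\partial H(x).$$

Under strong semismoothness, the right-hand side is $O(\|x-x^*\|^2)$. Following Ref. 1, we call $x^*$ BD-regular if $m=n$ and every $V\in\partial H(x^*)$ is nonsingular.

## 2. Active-Set Estimate and Trial Points

Let $y\in X$ and $\Delta>0$. Put $b_i(y)=\min\{y_i-l_i,\,u_i-y_i\}$ and

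$$A=\{i\mid b_i(y)\le2\Delta\},\qquad I=\{1,\dots,n\}\setminus A.\tag{3}$$

Let $z^0$ be obtained from $y$ by moving each component in $A$ to its nearer bound. The trust region is

$$T=\{z\mid z_A=z^0_A,\ \|z-y\|\le\Delta\}.\tag{4}$$

It lies in every face of $X$ that contains $y$. If it is nonempty, it is a ball in the variables $z_I$ with center $z^0$.

Suppose that $T\ne\emptyset$. Given $z^i$ and $V^i\in\partial H(z^i)$ for $i<j$, let $z^j$ be any solution of

$$\min\ \sum_{i=0}^{j-1}\|H(z^i)+V^i(z-z^i)\|^2,\quad\text{s.t. }z\in T.\tag{5}$$

This is a convex trust-region subproblem in $|I|$ variables, whatever the value of $j$.

**Lemma 2.1.** Suppose that $\|V^0_Iv\|\ge s\|v\|$ for some $s>0$ and all $v$. Then, for every $z\in T$,
$$\|z^1-z\|\le(2/s)\,\|H(z^0)+V^0(z-z^0)\|.$$

**Proof.** The linearized residual at $z^1$ is no larger than that at $z$. Hence $\|V^0(z^1-z)\|\le2\|H(z^0)+V^0(z-z^0)\|$. Moreover, $z^1_A=z_A$. □

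The next lemma is the basic estimate. Part (i) uses no regularity at all.

**Lemma 2.2.** Let $Z\subset\{z\mid z_A=z^0_A\}$ be a closed set that meets $T$. Let $N\ge1$ and $\varepsilon,L>0$. Suppose that

$$\|V^j\|\le L,\qquad\|H(z^j)+V^j(z-z^j)\|\le\varepsilon,\qquad z\in Z,\ 0\le j<N.\tag{6}$$

Then the following statements hold.

(i) We have
$$\min_{j<N}r(z^j)\le\varepsilon+\sqrt{8N}\,\varepsilon\,\big(1+L^2\Delta^2/\varepsilon^2\big)^{|I|/(2N)} .$$

(ii) Let $\kappa>0$. If $\operatorname{dist}(z^j,Z)\le\kappa\,r(z^j)$ for all $j<N$, and $N\ge5|I|\log(1+NL^2\kappa^2)$, then
$$\min_{j<N}r(z^j)\le2(1+\sqrt N)\,\varepsilon .$$

**Proof.** If $I=\emptyset$, then $Z=\{z^0\}$ and (6) gives $r(z^0)\le\varepsilon$. Let $I\neq\emptyset$.

Since $Z$ meets $T$, the optimal value of (5) is at most $j\varepsilon^2$. The objective of (5) is also at most $j\varepsilon^2$ at every $z\in Z$. The triangle inequality for the stacked residuals therefore gives

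$$\sum_{i<j}\|V^i(z^j-z)\|^2\le4N\varepsilon^2,\qquad z\in Z,\ j<N.\tag{7}$$

Fix $\lambda>0$, let $E$ be the identity matrix of order $|I|$, and put

$$B_j=\lambda E+\sum_{i<j}(V^i_I)^TV^i_I,\qquad\beta_j=\|V^j_IB_j^{-1/2}\|.$$

Then

$$\frac{\det B_{j+1}}{\det B_j}=\det\!\big(E+B_j^{-1/2}(V_I^j)^TV_I^jB_j^{-1/2}\big)\ge1+\beta_j^2 .$$

Also, $\det B_0=\lambda^{|I|}$ and $\det B_N\le(\lambda+NL^2)^{|I|}$. Hence some $j<N$ satisfies

$$1+\beta_j^2\le(1+NL^2/\lambda)^{|I|/N}.\tag{8}$$

For this $j$, let $z$ be a point of $Z$ nearest to $z^j$, and put $h=(z^j-z)_I$. By (6) and (7),

$$r(z^j)\le\varepsilon+\|V_I^jh\|\le\varepsilon+\beta_j(h^TB_jh)^{1/2}\le\varepsilon+\beta_j\big(4N\varepsilon^2+\lambda\|h\|^2\big)^{1/2}.\tag{9}$$

For (i), take $\lambda=N\varepsilon^2/\Delta^2$ in (8) and (9), and note that $\|h\|\le2\Delta$.

For (ii), take $\lambda=\kappa^{-2}$. Then (8) gives $\beta_j^2\le e^{1/5}-1<1/4$. So (9) yields $r(z^j)\le\varepsilon+\sqrt N\varepsilon+r(z^j)/2$. □

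**Proposition 2.1.** Let $S'=\{z\in S\mid z_A=z_A^0\}$ meet $T$. Suppose that, for all $x\in T$, all $V\in\partial H(x)$, and all $z\in S'$ with $\|z-x\|\le4\Delta$,

$$\|V\|\le L,\qquad\operatorname{dist}(x,S')\le\kappa\,r(x),\qquad\|H(x)+V(z-x)\|\le C\|z-x\|^{1+\gamma}.$$

If $N\ge5|I|\log(1+NL^2\kappa^2)$, then
$$\min_{j<N}r(z^j)\le2(1+\sqrt N)\,C\,(4\Delta)^{1+\gamma}.$$

**Proof.** Let $Z=\{z\in S'\mid\|z-y\|\le3\Delta\}$. Then (6) holds with $\varepsilon=C(4\Delta)^{1+\gamma}$. A point of $S'$ nearest to $z^j$ is within $2\Delta$ of $z^j$, so it belongs to $Z$. Apply Lemma 2.2(ii). □

**Remark 2.1.** For $X=\mathbb R^n$ and $\Delta=\kappa r(y)$, Proposition 2.1 gives a point with residual at most
$$2(1+\sqrt N)\,C\,(4\kappa)^{1+\gamma}\,r(y)^{1+\gamma},$$
after $N=O(n\log(2+nL\kappa))$ evaluations. The corresponding bound in Theorem 2.2 of Ref. 11 uses $n$ steps, and its constant contains the factor $(8\sqrt2L\kappa)^n$. The proof above does not use the differentiability of $\theta$.

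We shall also use projected gradient steps on a face $G$. For $w\in G$, put $w(t)=P_G[w-t\nabla\theta(w)]$. By Lemmas 2.1 and 2.2 of Ref. 19, for $0<t\le1$,

$$\nabla\theta(w)^T(w-w(t))\ge\|w(t)-w\|^2/t,\qquad\|w(t)-w\|\ge t\,\chi_G(w).\tag{10}$$

The *Armijo point* of $w$ on $G$ is $w^+=w(t)$, where $t$ is the largest number in $\{1,\tfrac12,\tfrac14,\dots\}$ such that

$$\theta(w(t))\le\theta(w)+\tfrac12\nabla\theta(w)^T(w(t)-w).\tag{11}$$

From (10) and (11),

$$\theta(w)-\theta(w^+)\ge\tfrac12\chi_G(w)\,\|w^+-w\|.\tag{12}$$

## 3. Active-Set Trust-Region Algorithm

The parameters are $q\in(0,1)$, $p>1$, an integer $N\ge2$, and $\delta>0$. Put $\tau=4^{-1/q}$. We first describe the iteration on one face.

**Procedure 3.1.** Run on a Face $G$ from a Point $y\in G$.

**Step 1.** If $H(y)=0$, stop the whole algorithm. Otherwise, let $\rho=r(y)$ and $\Delta=\rho^q$, and form $A$, $I$, $z^0$, $T$ by (3) and (4). If $T=\emptyset$, go to Step 3.

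**Step 2. Trust-Region Step.** Compute $z^0,\dots,z^{N-1}$ in turn, using (5) for $j\geq1$. Accept the first point $z^j$ that satisfies

$$r(z^j)\le\min\{\rho^p,\tau\rho\},\tag{13}$$

or that satisfies

$$j=1,\quad r(z^1)\le\tau\rho,\quad\|z^1-y\|\le\Delta/2,\quad\|V_I^0v\|\ge\frac{\|v\|}{\log(2+1/\rho)}\ \text{ for all }v.\tag{14}$$

If a point is accepted, replace $y$ by it and return to Step 1.

**Step 3. Gradient Phase.** Set $w=y$. While $r(w)>\tau\rho$, do the following: if $\chi_G(w)<2\rho^{2-q}$, end the run; otherwise, replace $w$ by its Armijo point on $G$. Once $r(w)\le\tau\rho$, replace $y$ by $w$ and return to Step 1.

The *points of the run* are the successive values of $y$. A run with infinitely many points is called *endless*.

**Algorithm 3.1.**

**Step 0. Initialization.** Choose $x^0\in X$, and set $k=0$.

**Step 1. Termination Criterion.** If $\chi_X(x^k)=0$, stop.

**Step 2. Candidate Faces.** List the indices with $b_i(x^k)\le\delta$ in order of increasing $b_i(x^k)$. Let $G_j$ be the face on which the first $j$ of these components are fixed at the bounds nearer to $x^k$. In particular, $G_0=X$.

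**Step 3. Runs.** For each candidate face $G_j$ in turn, execute Procedure 3.1 on $G_j$ from $P_{G_j}(x^k)$.

**Step 4. Descent Step.** Choose $x^{k+1}\in X$ whose value of $\theta$ is no larger than that of the Armijo point of $x^k$ on $X$. Increase $k$ by one, and return to Step 1.

If a run started at iteration $k$ is endless, we denote its points by $x^{k+1},x^{k+2},\dots$. With this convention, the algorithm either stops at a stationary point or generates an infinite sequence $\{x^k\}$. From now on we consider the second case.

**Remark 3.1.** The mapping $H$ is evaluated only at points of $X$. There are at most $n+1$ candidate faces. In Step 4, it is natural to take the best among the Armijo point and the last points of the runs.

## 4. Global Convergence

**Lemma 4.1.** Let $G$ be a face, and let $\bar w\in G$ satisfy $\chi_G(\bar w)>0$. Then there is $\eta>0$ such that, for all $w\in G$ near $\bar w$, the Armijo point exists and $\theta(w^+)\le\theta(w)-\eta$.

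**Proof.** Near $\bar w$, we have $\chi_G(w)\ge\chi_G(\bar w)/2$ and $\|w(t)-w\|\le t\|\nabla\theta(w)\|$. By the continuity of $\nabla\theta$, there is $\bar t\in(0,1]$ such that, for all $w$ near $\bar w$ and all $t\le\bar t$,

$$\theta(w(t))-\theta(w)-\nabla\theta(w)^T(w(t)-w)\le\tfrac12\chi_G(w)\|w(t)-w\|.$$

By (10), this implies (11). So the accepted $t$ is at least $\bar t/2$. By (10) and (12), the decrease is at least $\bar t\,\chi_G(\bar w)^2/16$. □

**Lemma 4.2.** Every gradient phase is finite, and all of its points lie within $\Delta/2$ of $y$.

**Proof.** A step is taken from $w$ only if $\chi_G(w)\ge2\rho^{2-q}$. By (12), the total length of the steps is therefore at most $\theta(y)/\rho^{2-q}=\Delta/2$.

If the phase were infinite, its points would converge to some $\bar w$ with $\chi_G(\bar w)\ge2\rho^{2-q}>0$. Lemma 4.1 would then give $\theta(w)\to-\infty$, which is impossible. □

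**Lemma 4.3.** Let $y^0,y^1,\dots$ be the points of a run on $G$, and let $\Delta_k=r(y^k)^q$. Then $y^k\in G$ and

$$\|y^{k+1}-y^k\|\le\Delta_k,\qquad\Delta_{k+1}\le\Delta_k/4 .\tag{15}$$

If the run is endless, it converges to some $\bar x\in S$, and

$$\|y^k-\bar x\|\le\tfrac43\Delta_k.\tag{16}$$

If, in addition, $y^{k+1}$ comes from (14) or from a gradient phase, then

$$\|y^k-\bar x\|\le\Delta_k.\tag{17}$$

**Proof.** We have $T\subset G$, and every step multiplies the residual by at most $\tau$. With Lemma 4.2, this gives (15). Summation yields convergence and (16), and $H(\bar x)=0$ by continuity. In the last case, $\|y^{k+1}-y^k\|\le\Delta_k/2$. Hence $\|y^k-\bar x\|\le\tfrac12\Delta_k+\tfrac43\Delta_{k+1}\le\tfrac56\Delta_k$. □

**Theorem 4.1.** Every accumulation point of the sequence generated by Algorithm 3.1 is a stationary point of (2).

**Proof.** If some run is endless, the sequence converges to a solution of (1), at which $\nabla\theta=0$. Otherwise, Step 4 is executed at every iteration, and $\{\theta(x^k)\}$ is nonincreasing. At a nonstationary accumulation point, Lemma 4.1 would give a fixed decrease infinitely often. This contradicts $\theta\ge0$. □

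## 5. Superlinear Convergence

In this section, $x^*$ is an accumulation point of $\{x^k\}$ and a solution of (1). Let

$$A_*=\{i\mid b_i(x^*)=0\},\qquad I_*=\{1,\dots,n\}\setminus A_*.$$

The face $F$ has dimension $d=|I_*|$. Let $L>0$ be a Lipschitz constant of $H$ near $x^*$. We begin with a sufficient condition for (A2).

**Lemma 5.1.** Let $G$ be $F$ or $X$, and let $\kappa>0$ and $a\in(0,1]$. Suppose that, for every $x\in G$ near $x^*$, there are $z\in G$ and $V\in\partial H(x)$ with

$$\|z-x\|\le\kappa\,r(x)^a,\qquad\|H(x)+V(z-x)\|\le r(x)/2.$$

Then (A2) holds on $G$ with this value of $a$.

**Proof.** Let $g=\nabla\theta(x)=V^TH(x)$ and $\hat x=P_G[x-g]$. First,

$$g^T(x-z)=r(x)^2-H(x)^T[H(x)+V(z-x)]\ge r(x)^2/2 .$$

Second, the projection inequality gives

$$g^T(\hat x-z)\le(x-\hat x)^T(\hat x-z)\le\chi_G(x)\|x-z\|.$$

Adding $g^T(x-\hat x)\le\|g\|\chi_G(x)$, we obtain

$$r(x)^2/2\le\chi_G(x)\,[\,L\,r(x)+\kappa\,r(x)^a\,].$$

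Since $r(x)\le1$ near $x^*$, (A2) follows with $c=1/[2(L+\kappa)]$. □

In particular, (A2) holds with $a=1$ under a Lipschitzian error bound on $X$, if $H$ is smooth or uniformly semismooth along $S$. To see this, take for $z$ a solution nearest to $x$.

**Lemma 5.2.** Suppose that (A2) holds with $a>q$. Then some run is endless, and the whole sequence $\{x^k\}$ converges to $x^*$.

**Proof.** Let $G$ be the face in (A2). We first show that a run on $G$ cannot end if its starting point $y^0$ is close enough to $x^*$.

By (15) and Lemma 4.2, the points of the run and of its gradient phases lie within $\frac43r(y^0)^q$ of $y^0$. So they stay in the neighborhood where (A2) holds. In a gradient phase, $r(w)>\tau\rho$ implies

$$\chi_G(w)\ge c\,(\tau\rho)^{2-a}\ge2\rho^{2-q}.$$

The last inequality holds because $a>q$ and $\rho\le r(y^0)$ is small. Thus the run does not end.

Now suppose that no run is endless, and take $x^k$ close to $x^*$. The numbers $b_i(x^k)$ are small for $i\in A_*$ and bounded away from zero for $i\in I_*$. So the indices of $A_*$ come first in the list of Step 2, and both $F$ and $X$ are candidate faces. Since $x^*\in G$, we have $\|P_G(x^k)-x^*\|\le\|x^k-x^*\|$. The run on $G$ is therefore endless, a contradiction.

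By Lemma 4.3, the sequence converges. Its limit is its only accumulation point, $x^*$. □

The endless run may be on a face other than the one in (A2). The remaining arguments apply to any endless run that converges to $x^*$. Write $\rho_k=r(x^k)$ and $\Delta_k=\rho_k^q$.

**Lemma 5.3.** Suppose that an endless run converges to $x^*$. Then, for all large $k$, the step from $y=x^k$ satisfies

$$A=A_*,\qquad z^0=P_F(x^k),\qquad T=\{z\in F\mid\|z-x^k\|\le\Delta_k\}.$$

If $x^{k+1}$ comes from (14) or from a gradient phase, then $x^*\in T$.

**Proof.** By (16), $b_i(x^k)\le2\Delta_k$ for $i\in A_*$. For large $k$, the nearer bound is $x_i^*$. For $i\in I_*$, the numbers $b_i(x^k)$ are bounded away from zero, whereas $\Delta_k\to0$. This gives the first assertions. The last one follows from (17). □

We now prove the main result.

**Theorem 5.1.** Let $\{x^k\}$ be generated by Algorithm 3.1, and let $x^*\in S$ be an accumulation point. Suppose that (A1) and (A2) hold, and that

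$$q<a,\qquad1<p<q(1+\gamma),\qquad N>\frac{d\,q\,\gamma}{q(1+\gamma)-p}.\tag{18}$$

Then the whole sequence converges to $x^*$. For all large $k$, we have $x^k\in F$ and

$$r(x^{k+1})\le r(x^k)^p,\qquad\|x^k-x^*\|\le\tfrac43\,r(x^k)^q.\tag{19}$$

Moreover, $x^{k+1}$ is found without gradient steps, from at most $N$ trial points and $N-1$ subproblems of dimension $d$.

Consequently, the iterates converge with R-order at least $p$, and
$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{pq}).$$

Parameters satisfying (18) exist for every $p$ with $1<p<a(1+\gamma)$.

**Proof.** By Lemma 5.2, an endless run converges to $x^*$. The second inequality in (19) is (16). For large $k$, test (13) reads $r(z^j)\le\rho_k^p$. We claim that, for all large $k$, the point $x^{k+1}$ is a trial point that satisfies (13).

Suppose that this fails for some large $k$. Then $x^{k+1}$ comes from (14) or from a gradient phase. By Lemma 5.3, $x^*\in T\subset F$. Every trial point is within $2\Delta_k$ of $x^*$, so (A1) gives

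$$\|H(z^j)+V^j(x^*-z^j)\|\le\varepsilon_k:=C(2\Delta_k)^{1+\gamma}.$$

If $x^{k+1}=z^1$ was accepted by (14), then Lemma 2.1 yields

$$r(z^1)\le L\|z^1-x^*\|\le2L\,\varepsilon_k\log(2+1/\rho_k)=o(\rho_k^p),$$

because $q(1+\gamma)>p$. Hence $z^1$ satisfies (13), a contradiction.

If a gradient phase was used, then all $N$ trial points violated (13). However, Lemma 2.2(i), with $Z=\{x^*\}$, yields

$$\min_{j<N}r(z^j)=O\big(\Delta_k^{\,1+\gamma-\gamma d/N}\big)=O\big(\rho_k^{\,q(1+\gamma)-q\gamma d/N}\big)=o(\rho_k^p),$$

where the last step uses (18). This is again a contradiction, and the claim is proved.

The claim gives the first inequality in (19) and the bound on the work. With Lemma 5.3, it also gives $x^{k+1}\in F$. The rates for the iterates follow from (19) and $r(x^k)\le L\|x^k-x^*\|$.

Finally, if $1<p<a(1+\gamma)$, choose $q\in(p/(1+\gamma),\,a)$. Then choose $N$ by (18), with $n$ in place of $d$. □

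**Remark 5.1.** Let $H$ be strongly semismooth and $a=1$. Then $q=0.9$, $p=1.5$, and $N=3n+1$ satisfy (18). Since $pq>1$ and $p^2q>2$, the iterates converge Q-superlinearly and
$$\|x^{k+2}-x^*\|=O(\|x^k-x^*\|^2).$$

**Remark 5.2.** It is not necessary to know $a$. In the runs started at iteration $k$, use a value $q_k\in(1/(1+\gamma),1)$, where $q_k\downarrow1/(1+\gamma)$. Use also values $p_k$ and $N_k$ that satisfy the last two conditions of (18) with $d=n$. The proof of Lemma 5.2 is uniform for $q$ in a compact subinterval of $(0,a)$, and the rest of the analysis concerns a single run. So, for every $a>1/(1+\gamma)$, the conclusions of Theorem 5.1 hold with the parameters of the endless run.

The gradient inequality can be replaced by an error bound, at the price of a more expensive initial phase.

**Corollary 5.1.** Replace Step 3 of Procedure 3.1 by the following search. Evaluate $r$ on a finite $\rho^2$-dense subset of $\{w\in G\mid\|w-y\|\le\Delta/2\}$. Move to a point with $r(w)\le\tau\rho$ if one is found; otherwise, end the run. Then Theorem 5.1 holds with (A2) replaced by

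$$\operatorname{dist}(x,S\cap G)\le\kappa\,r(x)^a\quad\text{for all }x\in G\text{ near }x^*,$$

where $G=F$ or $G=X$, $\kappa>0$, and $a\in(0,1]$. The search is used only finitely often.

**Proof.** The search is finite and moves by at most $\Delta/2$, so Lemma 4.3 is unchanged. Near $x^*$, there is a solution in $G$ within $\kappa\rho^a\le\Delta/2$ of $y$. Hence some searched point has residual at most $L\rho^2\le\tau\rho$, and the run does not end. This replaces the only use of (A2), which was in Lemma 5.2. □

When the reduced Jacobians have full rank, one subproblem per iteration suffices.

**Theorem 5.2.** Let $\{x^k\}$ be generated by Algorithm 3.1, and let $x^*\in S$ be an accumulation point. Suppose that one of the following conditions holds:

(i) $H$ is semismooth at $x^*$, and $x^*$ is BD-regular;

(ii) (A1) holds with $q(1+\gamma)>p$, and $V_{I_*}$ has full column rank for every $V\in\partial H(x^*)$.

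Then the whole sequence converges to $x^*$ Q-superlinearly. Every late iteration solves exactly one subproblem, of dimension $d$. If (A1) holds, then
$$\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\gamma}).$$
In particular, the rate is quadratic if $H$ is strongly semismooth at $x^*$.

**Proof.** In both cases, upper semicontinuity gives $s>0$ such that $\|V_{I_*}v\|\ge s\|v\|$ for all $v$ and all $V\in\partial H(x)$ with $x$ near $x^*$. Also,
$$H(x)-V(x-x^*)=o(\|x-x^*\|),\qquad x\in F,\ V\in\partial H(x).$$
So there is $K$ such that

$$\|x-x^*\|\le K\,r(x)\tag{20}$$

for all $x\in F$ near $x^*$. In case (i), the same argument gives (20) for all $x\in X$ near $x^*$. Lemma 5.1, with $z=x^*$, shows that (A2) holds on $F$ with $a=1>q$. By Lemma 5.2, an endless run converges to $x^*$.

Suppose that $k$ is large and $x^k$ satisfies (20). Since $q<1$, we have $\|x^k-x^*\|\le\Delta_k/4$. So $x^*\in T$, by Lemma 5.3. Moreover, $\|z^0-x^*\|\le\|x^k-x^*\|$. Lemma 2.1 gives

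$$\|z^1-x^*\|\le(2/s)\|H(z^0)-V^0(z^0-x^*)\|=o(\|x^k-x^*\|)=o(\rho_k).\tag{21}$$

Thus (14) holds. Either $z^0$ or $z^1$ is accepted, so $x^{k+1}\in F$, and $x^{k+1}$ satisfies (20) in turn. If $x^k\in F$, then $z^0=x^k$ cannot be accepted, and $x^{k+1}=z^1$. All the assertions now follow from (21), provided that (20) holds at some sufficiently late iterate.

In case (i), this is already known. In case (ii), suppose that a late step used a gradient phase. Then $x^*\in T$, by Lemma 5.3. Lemma 2.1 and (A1) would give $r(z^1)=O(\Delta_k^{1+\gamma})=o(\rho_k^p)$, so (13) would have been met. Hence every late step is a trust-region step. It produces a point of $F$, where (20) holds. □

## 6. Examples and a Lower Bound

We report no numerical experiments. The following examples show the role of the main features of the method.

**Example 6.1.** One linearization is not enough at a singular solution. Let
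$$H(x)=\big((x_1^2+4x_2^2)^{1/2},\,0\big),\qquad X=\mathbb R^2.$$
Then $\theta$ is a strongly convex quadratic, and (A1) and (A2) hold at the origin with $\gamma=a=1$. The least-norm Gauss–Newton step maps $t(2,\pm1)$ to $0.6\,t(2,\mp1)$, so that iteration converges only linearly. Remark 5.1 applies to Algorithm 3.1.

**Example 6.2.** A Lipschitzian error bound may fail. On $X=[-1,1]^2$, let
$$H(x)=\big(\max\{|x_2|-x_1^2,\,0\},\ x_1x_2\big).$$
This mapping is piecewise polynomial, hence strongly semismooth. Also, $\theta$ is continuously differentiable, and $S=\{x\in X\mid x_2=0\}$.

If $|x_2|\ge2x_1^2$, then $r(x)\ge|x_2|/2$. Otherwise, $r(x)\ge|x_2|^{3/2}/\sqrt2$. Thus $|x_2|\le2r(x)^{2/3}$ near the origin. Furthermore,

$$x_2\,\partial\theta/\partial x_2=H_1(x)|x_2|+x_1^2x_2^2\ge r(x)^2 .$$

So (A2) holds at the origin with $a=2/3$, and $a(1+\gamma)=4/3>1$. On the parabola $x_2=x_1^2$, we have $\operatorname{dist}(x,S)=r(x)^{2/3}$. Hence no Lipschitzian error bound holds at the origin.

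**Example 6.3.** The degeneracy off the face may be of infinite order. On $X=[0,1]\times[-1,1]$, let
$$H(x)=\big(\exp(-1/x_1^2),\ x_2+x_2^2/4-x_1\big),$$
with $H_1(0,x_2)=0$. The origin is the only solution. On the curve $H_2=0$, the residual is smaller than every power of $\|x\|$ near the origin. So no Hölderian error bound holds on $X$. Moreover, no threshold proportional to a positive power of the residual detects the active bound along this curve. Nevertheless, the reduced Jacobian on $F=\{x\in X\mid x_1=0\}$ has full column rank. For $2q>p$, Theorem 5.2(ii) applies with $\gamma=1$.

Finally, we show that the inequality $a(1+\gamma)>1$ cannot be relaxed.

**Theorem 6.1.** Let $\gamma>0$ and $X=[0,1]$. Consider any deterministic method that chooses points $x^0,x^1,\dots\in X$, each from the values of $H$ and $H'$ at the earlier points. There is a continuously differentiable $H:\mathbb R\to\mathbb R$, with a unique zero $x^*\in(0,1)$, that satisfies (A1) with this $\gamma$ and (A2) with $a=1/(1+\gamma)$, and for which

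$$|x^k-x^*|\ge5^{-k}/10,\qquad r(x^k)\ge(5^{-k}/20)^{1+\gamma},\qquad k\ge0.$$

**Proof.** We construct an increasing function $\psi$ and put $H=|\psi|^\gamma\psi$.

Before $x^k$ is chosen, $\psi$ is defined outside the interior of a closed interval $J_k$ of length $\ell_k=5^{-k}$. It has the values $-\ell_k/2$ and $\ell_k/2$ at the left and right endpoints of $J_k$, with slope one there. Initially, $J_0=[0,1]$, and $\psi(x)=x-\frac12$ outside $(0,1)$.

Given $x^k$, divide $J_k$ into five equal parts. Let $J_{k+1}$ be the fourth part if $x^k$ is at or to the left of the midpoint of $J_k$, and the second part otherwise. Then $\operatorname{dist}(x^k,J_{k+1})\ge\ell_k/10$.

The two components of $J_k\setminus J_{k+1}$ have lengths $\ell_k/5$ and $3\ell_k/5$. On each, $\psi$ must increase by $2\ell_k/5$, so its mean slope $\mu$ must be $2$ or $2/3$. With $t\in[0,1]$ the relative position in the component, define
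$$\psi'=1+6(\mu-1)\,t(1-t).$$
This has mean $\mu$, equals one at both ends, and lies in $[\frac12,\frac52]$. Now $\psi$ is defined near $x^k$, so $H(x^k)$ and $H'(x^k)$ are determined.

Let $x^*$ be the common point of the intervals $J_k$, and set $\psi(x^*)=0$. Then $\psi$ is continuous, it is continuously differentiable except possibly at $x^*$, and
$$\tfrac12|x-x^*|\le|\psi(x)|\le\tfrac52|x-x^*|.$$
This gives both lower bounds.

For $x\ne x^*$, we have $H'=(1+\gamma)|\psi|^\gamma\psi'=O(|x-x^*|^\gamma)$. So $H$ is continuously differentiable, with $H'(x^*)=0$, and (A1) holds. Near $x^*$,
$$\chi_X(x)=|H(x)H'(x)|\ge\tfrac12\,r(x)^{1+\gamma/(1+\gamma)}=\tfrac12\,r(x)^{2-1/(1+\gamma)},$$
which is (A2). □
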